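# Training Tensor Attention in Finite Precision: Tight Lower Bounds without SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor attention relates three views of a length-$n$ sequence in one head. Cao, Liang, Shi and Song compute its gradient in $n^{1+o(1)}$ time when entries are at most $B=o(\sqrt[3]{\log n})$, and argue from SETH that larger entries force cubic time. SETH has since been refuted.

We prove unconditional lower bounds at the same threshold for multilinear circuits with rounding. The circuits may subtract, may have any depth, and receive the whole forward pass for free. For $B=\omega(\sqrt[3]{\log n})$, reaching relative error $1/2$ with $b$-bit products takes $n^{2-o(1)}/4^b$ multiplications between views. This is tight for $b=o(\log n)$, and it has no analogue for matrix attention, where $n$ such multiplications always suffice. For order $m$ we prove $n^{m/2-o(1)}/4^b$, which is likewise tight for even $m$. Componentwise stable circuits need $n^{3-o(1)}$ gates, and a constant number of large entries in one token already forces $n^{1.99}$.

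## 1 Introduction

A classical attention head scores pairs of tokens. Tensor attention [SHT23, AS24a] scores triples, so one head can combine three modalities. The price is a softmax tensor with $n^3$ entries.

The polynomial method removes this cost when the head dimension is $d=O(\log n)$ and the entries are $o(\sqrt[3]{\log n})$. This was shown in [AS24a] for the forward pass and in [CLSS24] for the gradient. The latter paper discusses three ways to go further: admitting larger entries, treating a few large entries separately, and raising the order above three. It rules out the first under the Strong Exponential Time Hypothesis (SETH) and leaves the other two open.

SETH was refuted in October 2026 (see [Agg26, Section 1]), so the first needs a new argument too. Meanwhile, training runs in low precision, as [CLSS24, Remark 4.3] points out. This suggests a question that can be settled without any hypothesis:

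*In finite precision, how much arithmetic does the tensor attention gradient need once the entries are large?*

**Table 1: Lower bounds for large entries.**

| Reference | Attention | Bound | Setting |
|---|---|---|---|
| [AS23, AS24b, HAP+26] | Matrix | $n^{2-o(1)}$ time | SETH |
| [AS24a, CLSS24] | Order 3 | $n^{3-o(1)}$ time | SETH |
| Theorem 4.1, Part 1 | Order 3 | $n^{2-o(1)}/4^b$ products | Circuits, random rounding |
| Theorem 4.1, Part 1 | Order $m$ | $n^{m/2-o(1)}/4^b$ products | Circuits, random rounding |
| Theorem 4.1, Part 2 | Order 3 | $n^{2-o(1)}$ nonzeros | Factorizations, any precision |
| Theorem 4.1, Part 3 | Order 3 | $n^{3-o(1)}$ gates | Componentwise stable circuits |

**We make the following contributions.**

- We determine the number of multiplications between views in low precision. It is $n^{o(1)}$ below the threshold and $n^{2-o(1)}$ above it (Theorems 3.1 and 4.1). We locate this threshold for all $\omega(1)\le d\le O(\log n)$.
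- At order $m$ with $c\log_2 n$-bit products, we prove the bound $n^{m/2-2c-o(1)}$. Thus no fixed logarithmic word length makes all orders efficient.
- We recover the cubic bound for componentwise stable circuits. For these circuits, each query token with a constant number of outlier entries can cost almost $n^2$ (Theorem 4.2).

**Roadmap.** Section 2 defines the problem and the model. Section 3 states the upper bounds and Section 4 the lower bounds. Section 5 concludes. Related work and full proofs are in the appendix.

## 2 Preliminary

**Notation.** The order $m$ is a constant. There are $m$ vectors of variables $x_1,\dots,x_m\in\mathbb R^n$, called *views*. A *form of type* $I\subseteq[m]$ is a polynomial that is linear in each $x_\mu$ with $\mu\in I$ and involves no other view. Scalars have empty type.

We identify a form with its coefficient tensor. The operations $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$, $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and all inequalities between forms, refer to coefficients. These norms are multiplicative on forms of disjoint types. We write $\|\cdot\|$ for the matrix operator norm.

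### 2.1 Tensor Attention and Its Gradient

**Definition 2.1 (Instance).** An instance consists of $n\times d$ matrices $Q_\mu=A_\mu X_\mu$ for $\mu\in[m]$, values $V_2,\dots,V_m$, and a target $E$. The entries of $Q_\mu$, $V_\mu$ and $E$ lie in $[-B,B]$, where $B\ge1$. For $i=i_1$ and $J=(i_2,\dots,i_m)$, let

$$\mathsf S_{i,J}:=D_i^{-1}\exp\Big(\frac1d\sum_{l=1}^d\prod_{\mu=1}^m(Q_\mu)_{i_\mu,l}\Big),\qquad V_{J,l}:=\prod_{\mu=2}^m(V_\mu)_{i_\mu,l},$$

where $D_i$ makes row $i$ of $\mathsf S$ sum to one. The output is $O:=\mathsf SV$ and the loss is $\frac12\|O-E\|_F^2$.

For $m=3$ this is the loss of [CLSS24]. Its derivative with respect to the logits is

$$\mathsf F_{i,J}:=\mathsf S_{i,J}\sum_{l=1}^d(O_{i,l}-E_{i,l})(V_{J,l}-O_{i,l}).$$

Entry $(c_1,\dots,c_m)$ of the gradient with respect to the combined weight tensor is $\mathsf F(x_1,\dots,x_m)/d$, where $x_\mu$ is column $c_\mu$ of $A_\mu$ (see [CLSS24, Lemma 3.1]).

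We charge only for evaluating this one form. In our hard instances, the columns $x_\mu$ can vary over $[-1,1]^n$ without changing $\mathsf F$.

The threshold is governed by

$$\Phi:=d\ln(1+B^m/d).$$

For $d=\Theta(\log n)$, the quantity $\Phi$ is $o(\log n)$ or $\omega(\log n)$ exactly when $B^m$ is.

### 2.2 Circuits and Rounding

**Definition 2.2 (Circuit).** A circuit $\Gamma$ has variables as leaves and two kinds of gates:

- A *sum gate* computes $\alpha g_1+\beta g_2$, where $g_1,g_2$ have the same type and $\alpha,\beta\in\mathbb R$.
- A *product gate* computes $g_1g_2$, where $g_1,g_2$ have disjoint types.

The output is a form $T$ of type $[m]$, and $|\Gamma|$ is the number of gates. The circuit and its constants may depend arbitrarily on $\mathsf S$ and $\mathsf F$. We call $T$ *close* if $\|T-\mathsf F\|_F\le\frac12\|\mathsf F\|_F$.

The final contraction in Algorithm 1 of [CLSS24] is such a circuit. So are the usual evaluations by sparse sums, fast Fourier transforms and fast matrix multiplication.

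Adding $\xi$ to the value of a gate $g$ changes the output by exactly $\xi\bar g$, because at most one operand of any product depends on $g$. The *adjoint* $\bar g$ is a form of the complementary type.

A product gate $g$ has one *rounding site* $e$, and we set $T_e:=g\bar g$. A sum gate has one site for each scaled operand, with $T_e:=\alpha g_1\bar g$ or $\beta g_2\bar g$. Rounding multiplies the value at site $e$ by $1+\varepsilon_e$. The rounded output $\widetilde T$ is multilinear in the $\varepsilon_e$, with constant term $T$ and linear part $\sum_e\varepsilon_eT_e$. We use two standard ways to measure its error [Hig02].

**Definition 2.3 (Random rounding).** Let the views be uniform sign vectors. Let the $\varepsilon_e$ have mean zero and variance $u_e^2$, with everything independent. The circuit is *accurate* if

$$\mathbb E\big(\widetilde T(x)-\mathsf F(x)\big)^2\le\tfrac14\,\mathbb E\,\mathsf F(x)^2.$$

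Its *budget* is $\sum_e u_e^{-2}$, summed over product gates only. Sum gates are free and may be exact.

A $b$-bit significand corresponds to $u_e=\Theta(2^{-b})$, so $R$ such products have budget $\Theta(4^bR)$.

**Definition 2.4 (Componentwise stability).** The *error factor* is the least $\kappa\ge1$ with $\sum_e|T_e|\le\kappa\mathsf S$.

Equivalently, errors $|\varepsilon_e|\le u$ change the output by at most $\kappa u\,\mathsf S(|x_1|,\dots,|x_m|)+O(u^2)$ on every input. We call a circuit *componentwise stable* if $\kappa=n^{o(1)}$.

## 3 Gradient Computation in Finite Precision

This section gives the upper bounds that our lower bounds match. Both are proved in Appendix E.

**Theorem 3.1 (Below the threshold).** Let $d=O(\log n)$ and $\Phi=o(\log n)$, and fix $c>0$. For every instance there is a form $T$ with $|T-\mathsf F|\le n^{-c}|\mathsf F|$ that has two circuits of size $n^{1+o(1)}$. One is componentwise stable. The other is accurate with constant-precision products and has budget $n^{o(1)}$.

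This is a variant of the polynomial method of [AS24a, CLSS24]. It shows that our model admits their speedup.

**Fact 3.2 (Direct evaluation).** For every $m\ge2$ and every instance, $\mathsf F$ has a circuit with $O(n^m)$ gates, of which $O(n^{\lceil m/2\rceil})$ are products. It is accurate with constant-precision products, and it satisfies $\sum_e|T_e|\le O(\log n)|\mathsf F|$.

## 4 Unconditional Lower Bounds

Section 4.1 states the results, and Section 4.2 presents the lemma behind them.

### 4.1 Main Results

**Theorem 4.1 (Above the threshold).** Fix $m\ge3$ and $\delta\in(0,1)$. There is a constant $C$ such that the following holds for every even $n\ge C$, every $d\ge C$, and every $B$ with $\Phi\ge C\ln n$. Some instance with $O(\log n)$-bit integer entries, identity weights and $E=0$ has these properties.

- **Part 1.** Every accurate circuit has budget at least $n^{2-\delta}$ if $m=3$, and at least $n^{m/2-\delta}$ if $m>3$. This holds even if each leaf is an arbitrary real function of one view.
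- **Part 2.** Let $m=3$. If $T=\sum_\rho\langle p_\rho,x_1\rangle\langle p'_\rho,x_2\rangle\langle p''_\rho,x_3\rangle$ is close, then the vectors $p_\rho$ have at least $n^{2-\delta}$ nonzero entries in total.
- **Part 3.** Let $m=3$. Every circuit with close output and error factor $\kappa$ has at least $n^{3-\delta}/\kappa^{10}$ gates.

Part 2 assumes nothing about precision. It rules out every choice of factors in Algorithm 1 of [CLSS24], including sparse factors and sparse corrections.

Closeness is a weak requirement. At order three, our instance has $\|\mathsf F\|_F\ge n^{-0.6}$. For $d=O(\log n)$, closeness therefore follows from additive gradient error $1/n$ on sign vectors.

The next theorem concerns the proposal in [CLSS24, Appendix A] to treat rare large entries separately.

**Theorem 4.2 (Outliers).** Let $m=3$ and fix $\delta\in(0,1)$. There is a constant $C$ such that, for every even $n\ge C$, every $d\ge C$ and every $n_0\in[n]$, some instance has these properties.

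- All entries lie in $[-1,1]$, except for at most $C$ entries in each of $n_0$ query rows. Those have magnitude at most $dn^\delta$.
- Every circuit with close output and error factor $\kappa$ has at least $n_0n^{2-\delta}/\kappa^{10}$ gates.

For $d=O(\log n)$, Section 3 gives the matching upper bound $O(n_0n^2)+n^{1+o(1)}$. In matrix attention, the exceptional rows would cost only $O(n_0n)$.

### 4.2 A Pseudorandom Witness

From now on let $\gamma:=\delta/(25m)$. Set $\Lambda_3:=n^{1/2+\gamma}$, and $\Lambda_m:=n^{m/4+\gamma}$ for $m>3$.

**Definition 4.3.** A form $\Psi$ of type $[m]$ is *pseudorandom* if the following conditions hold.

- **(P1)** $\|\Psi\|_\infty\le1$.
- **(P2)** If the types of $f_1,f_2,f_3$ partition $[m]$ and each has size at most $m/2$, then
$$|\langle\Psi,f_1f_2f_3\rangle|\le\Lambda_m\|f_1\|_F\|f_2\|_F\|f_3\|_F.$$
One of the types may be empty.
- **(P3)** If $m=3$, then $|\langle\Psi,pq\rangle|\le2n^\gamma/w$ for every $w\in[n]$ and all forms $p,q$ of complementary nonempty types with $\|p\|_1,\|q\|_1\le1$ and $\|p\|_\infty,\|q\|_\infty\le w^{-3}$.

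These conditions survive averaging. They also survive multiplying each variable by a number in $[-1,1]$.

**Lemma 4.4 (Key lemma).** In the setting of Theorem 4.1, there are an instance of the stated kind and a pseudorandom $\Psi$ such that $|\mathsf F|\le\mathsf S\le2n^{1-m}$, and

$$\langle\Psi,T\rangle\ge n^{1-2m\gamma}\quad\text{for every close }T.$$

*Proof sketch.* Appendix C has the full proof. We make each logit a negative sum of squares of multilinear functions of random tokens. Its exponential is then an average of characters. Almost all of these characters are pseudorandom, and deleting the others gives $\Psi$. ∎

## 5 Discussion and Conclusion

For multilinear circuits with rounding, the entry threshold of [CLSS24] holds without any complexity hypothesis. Above it, third-order attention needs polynomially more multiplications between views than matrix attention ever does.

These results do not cover arbitrary word-RAM algorithms. Definition 2.3 treats every product as noisy, so multiword arithmetic counts as a higher precision. At order three, Part 1 is superlinear only for $b$ below $\frac12\log_2n$. Our constants are also large. It remains open whether more precision reduces the number of products on these instances, and whether the exponent is $(m+1)/2$ for odd $m>3$.

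# Appendix

**Roadmap.** Appendix A discusses related work. Appendix B collects probabilistic tools. Appendix C proves Lemma 4.4. Appendix D proves the lower bounds and Appendix E the upper bounds. In Appendices C and D, $n$ is large and implicit constants depend only on $m$ and $\delta$.

## A Related Work

**Hardness of attention.** The lower bounds of [AS23, AS24a, AS24b, CLSS24, CPA26] are conditional. So is that of [HAP+26], which allows constant error and preprocessing. The unconditional bounds of [SXYY26, LM26] concern exact evaluation, and [LM26] notes that rounded or approximate targets need separate arguments. Rank bounds for softmax matrices, such as [SZT26], cannot exceed $n$.

**Stability and circuit complexity.** Miller [Mil75] showed that a stability requirement can force lower bounds for matrix multiplication, and Definition 2.4 is in his spirit. Dai and Lim [DL22] relate the error of bilinear algorithms to the tensor nuclear norm. Our Part 1 uses the dual of that norm. Raz and Yehudayoff [RY11] use discrepancy against multilinear formulas with limited cancellation. Our Part 3 adapts the thin-set method for monotone circuits [GS12] to circuits that subtract.

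**Technical ingredients.** The main new step is Lemma 4.4. At order three it finds, inside attention with only $O(nd)$ parameters, a witness whose injective norm is nearly that of a fully random tensor. The trace argument that we use for $m>3$ would give only $n^{3/4+\gamma}$ there, and hence the exponent $3/2$.

Squaring an inner product to detect its zeros appears in [Wil18]. Lemma B.3 is a variant of estimates in [Aub09, Liu11]. We prove it by combining the mistake bound of [ACH+18] with sample compression [LW86].

## B Probability Background

**Fact B.1 (Box norm inequality, [BNS92]).** Let $W$ be a bounded complex function of independent variables $a_1,\dots,a_m$. Let $a_\mu^0,a_\mu^1$ be independent copies of $a_\mu$. Define $\|W\|_\square^{2^m}$ as the expectation of $\prod_{\omega\in\{0,1\}^m}W(a_1^{\omega_1},\dots,a_m^{\omega_m})$, with the factors of odd weight conjugated. This number is nonnegative. Moreover,

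$$|\mathbb E[Wf_1\cdots f_m]|\le\|W\|_\square$$

whenever $|f_\mu|\le1$ and $f_\mu$ does not depend on $a_\mu$.

**Fact B.2.** Fix an even integer $q\ge2$.

- **Part 1 ([JX08]).** Independent mean-zero symmetric matrices $Z_\alpha$ satisfy
$$\mathbb E\operatorname{tr}\Big(\sum_\alpha Z_\alpha\Big)^q\le O_q(1)\Big(\operatorname{tr}\Big(\sum_\alpha\mathbb EZ_\alpha^2\Big)^{q/2}+\sum_\alpha\mathbb E\operatorname{tr}Z_\alpha^q\Big).$$
- **Part 2 ([Ver18, Theorem 4.4.5]).** An $N\times N'$ matrix $Y$ with independent mean-zero entries in $[-2,2]$ satisfies $\mathbb E\|Y\|^q=O_q((N+N')^{q/2})$.

**Lemma B.3.** Let $Y_1,\dots,Y_n$ be i.i.d. real $n\times n$ matrices with $\|Y_i\|\le\Lambda$, where $\Lambda\ge\sqrt n$. Suppose $\mathbb E(y^\top Y_iz)^2\le2$ for all unit vectors $y,z$. Then, with probability $1-O(n^{-8})$,

$$\sum_i(y^\top Y_iz)^2=O(\Lambda^2\log^3n)\quad\text{for all unit }y,z.$$

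*Proof.* Let $H_i:=\Lambda^{-1}\begin{pmatrix}0&Y_i\\Y_i^\top&0\end{pmatrix}$. Call a positive semidefinite matrix of trace one a *state*. Every rank-one state $\sigma$ satisfies $\mathbb E(\operatorname{tr}H_i\sigma)^2\le2/\Lambda^2$. By convexity, so does every state. Fix $\tau\in(0,1]$ and put $R:=\lceil4\ln(2n)/\tau^2\rceil$.

**Step 1: Compression.** Given a state $\rho$, start from $G=0$ and let $\sigma:=e^G/\operatorname{tr}e^G$. While some $i$ has $|\operatorname{tr}H_i(\rho-\sigma)|>\tau$, add $\eta H_i$ to $G$, where $\eta=\pm\tau/2$ has the sign of that trace.

The potential $\ln\operatorname{tr}e^G-\operatorname{tr}G\rho$ is nonnegative and starts at $\ln(2n)$. By the Golden–Thompson inequality, one update changes it by at most

$$\ln\operatorname{tr}(\sigma e^{\eta H_i})-\eta\operatorname{tr}H_i\rho\le\eta\operatorname{tr}H_i(\sigma-\rho)+\eta^2\le-\tau^2/4.$$

So the final $\sigma$ is determined by a list of at most $R$ signed indices and the corresponding matrices.

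**Step 2: Union bound.** Fix one of the at most $(2n+1)^R$ lists and condition on its matrices. Each unlisted $i$ independently satisfies $|\operatorname{tr}H_i\sigma|\ge\tau$ with probability at most $2/(\Lambda\tau)^2$. The expected number of such indices is at most $R$. By the Chernoff bound, their number exceeds $10R\log_2(2n+1)$ with probability at most $(2n+1)^{-10R}$.

Hence, with probability $1-(2n+1)^{-9}$, every state $\rho$ has only $O(\tau^{-2}\log^2n)$ indices with $|\operatorname{tr}H_i\rho|\ge2\tau$.

**Step 3: Summation.** Summing over dyadic $\tau\in[1/n,1]$ gives $\sum_i(\operatorname{tr}H_i\rho)^2=O(\log^3n)$. Finally, take $\rho$ to be the projection onto $(y,z)/\sqrt2$. ∎

## C The Hard Instance

Appendix C.1 expands a random kernel into characters. Appendix C.2 shows that most of them are pseudorandom. Appendix C.3 builds the attention instance.

Let $r:=\lceil2m/\gamma\rceil$. Fix an even integer $\ell\ge56m^22^mr/\gamma$, and then a sufficiently large integer $M_0>\ell$. Consider any integers $t,M$ and real $\lambda$ with

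$$M\ge M_0,\qquad n^{\gamma/2}\le M^t\le n^\gamma,\qquad\lambda\ge1.\tag{1}$$

For each view, draw $n$ independent uniform *tokens* from $\{-M,\dots,M\}^{t\times\ell}$. For tokens $a_1,\dots,a_m$, one from each view, define

$$P_s:=\sum_{l=1}^\ell\prod_{\mu=1}^m(a_\mu)_{s,l},\qquad\mathsf K:=\exp\Big(-\lambda\sum_{s=1}^tP_s^2\Big),\qquad W_\theta:=\exp\Big(2\pi\mathrm i\sum_{s=1}^t\theta_sP_s\Big),$$

where $\theta\in[0,1)^t$. Let $\mathsf C_\theta:=\operatorname{Re}W_\theta$. We regard $\mathsf K$ and $\mathsf C_\theta$ as tensors indexed by $[n]^m$.

### C.1 Fourier expansion

The function $\vartheta(\alpha):=\sum_{v\in\mathbb Z}e^{-\lambda v^2-2\pi\mathrm i\alpha v}$ is the density of a Gaussian taken modulo one. It is at most $2$ because $\lambda\ge1$. Let $\nu$ be the probability measure with density $\prod_s\vartheta(\theta_s)$. Since each $P_s$ is an integer,

$$\mathsf K=\int\mathsf C_\theta\,d\nu(\theta).\tag{2}$$

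Call $\theta$ *minor* if $\|W_\theta\|_\square\le n^{-7mr}$.

**Lemma C.1.** The frequencies that are not minor have $\nu$-measure at most $M^{-(m-1/2)t}$.

*Proof.* Let $\Pi$ be a product of $m$ independent variables, each a difference of two independent uniform elements of $\{-M,\dots,M\}$. Put $\psi(\alpha):=\mathbb Ee^{2\pi\mathrm i\alpha\Pi}$. This is the $2^m$-th power of a box norm, so it is nonnegative. Independence of the coordinates gives

$$\|W_\theta\|_\square^{2^m}=\prod_s\psi(\theta_s)^\ell.$$

We have $\Pr[\Pi=0]\le m/M$. By the divisor bound, $\Pr[\Pi=v]\le M^{-m+o(1)}$ uniformly over $v\ne0$, as $M\to\infty$.

The integral $\int_0^1\psi^m$ is the probability that $m$ independent copies of $\Pi$ sum to zero. In that event, either all copies vanish, or some copy takes a nonzero value determined by the others. Therefore

$$\int_0^1\psi^m\le(m/M)^m+mM^{-m+o(1)}\le\tfrac12M^{-m+1/4}.$$

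By Markov's inequality and $\vartheta\le2$, we have $\prod_s\psi(\theta_s)^m\le M^{-t/4}$ outside a set of measure $M^{-(m-1/2)t}$. For such $\theta$,

$$\|W_\theta\|_\square\le M^{-t\ell/(4m2^m)}\le n^{-\gamma\ell/(8m2^m)}\le n^{-7mr},$$

where the second step uses (1) and the third uses the choice of $\ell$. ∎

### C.2 Minor frequencies are pseudorandom

**Lemma C.2.** For each minor $\theta$, the tensor $\mathsf C:=\mathsf C_\theta$ is pseudorandom with probability at least $1-n^{-2}$.

*Proof.* Property (P1) is clear.

Say that a product of entries of $\mathsf C$ has a *singleton* if some index tuple occurs in it exactly once. Every other factor then misses one of the tokens of that tuple. Conditioning on all remaining tokens and applying Fact B.1 gives

$$|\mathbb E[\text{a product with a singleton}]|\le n^{-7mr}.\tag{3}$$

Let $\mathsf C'$ have independent entries, equal to $2$ with probability $1/3$ and to $-1$ otherwise. These entries have mean zero, and all their higher moments are at least $1$. So if $f$ is a sum of at most $n^{2mr}$ products of entries, (3) gives

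$$\mathbb Ef(\mathsf C)\le1+\mathbb Ef(\mathsf C').\tag{4}$$

**Proof of (P2) for $m>3$.** Fix the partition. Regard $\mathsf C$ as an $N_1\times N_2\times N_3$ array, where $N_1N_2N_3=n^m$ and each $N_j\le n^{m/2}$. For $\alpha\in[N_1]$, define a symmetric matrix $Z_\alpha$ with zero diagonal and off-diagonal entries

$$(Z_\alpha)_{(j,k'),(j',k)}:=\mathsf C_{\alpha jk}\mathsf C_{\alpha j'k'}.$$

Let $Z:=\sum_\alpha Z_\alpha$. For unit $f_1,f_2,f_3$,

$$\langle\mathsf C,f_1f_2f_3\rangle^2\le\sum_\alpha(f_2^\top\mathsf C_\alpha f_3)^2\le N_1+\|Z\|,$$

where the first step is Cauchy–Schwarz and the second separates the terms with $(j,k)=(j',k')$.

Define $Z'_\alpha$ from $\mathsf C'$ in the same way. These matrices are independent with mean zero. Apart from its diagonal, $Z'_\alpha$ is a column permutation of $\mathsf C'_\alpha\otimes\mathsf C_\alpha'^\top$, so $\|Z'_\alpha\|\le\|\mathsf C'_\alpha\|^2+4$. Distinct entries in a column of $Z'_\alpha$ are uncorrelated. Hence $\mathbb EZ_\alpha'^2$ is diagonal, with entries at most $4N_2N_3$.

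Fact B.2 and (4) now give $\mathbb E\operatorname{tr}Z^{2r}=O(n^{m+mr})$. Thus $\|Z\|\le n^{m/2+\gamma}$ except with probability $O(n^{m-2\gamma r})=O(n^{-3m})$. A union bound over the constantly many partitions proves (P2).

**Conditioning for $m=3$.** Single out one view, with tokens $a_i$, and call the tokens of the other two views $b_j$ and $c_k$. Take a list of at most $2r$ pairs $(j,k)$ in which some pair occurs exactly once. The quantity $\mathbb E_a\prod_{(j,k)}\mathsf C(a,b_j,c_k)$ has second moment at most $n^{-21r}$, by (3) applied with two independent tokens $a$.

There are at most $2n^{4r}$ lists. So with probability $1-O(n^{-9r})$, all of them satisfy

$$\Big|\mathbb E_a\prod_{(j,k)}\mathsf C(a,b_j,c_k)\Big|\le n^{-4r}.\tag{5}$$

Given the $b_j$ and $c_k$, the slices $\mathsf C_i:=(\mathsf C(a_i,b_j,c_k))_{j,k}$ are i.i.d.

**Proof of (P2) for $m=3$.** Let $\Lambda:=n^{(1+\gamma)/2}$. By (4) and Fact B.2, we have $\mathbb E\operatorname{tr}(\mathsf C_i\mathsf C_i^\top)^r=O(n^{r+1})$. Since $\gamma r\ge6$, all slices have norm at most $\Lambda$ with probability $1-O(n^{-4})$.

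Under (5), unit vectors $y,z$ satisfy

$$\mathbb E_{a_i}(y^\top\mathsf C_iz)^2\le1+n^{-4r}\|y\|_1^2\|z\|_1^2\le2.$$

Apply Lemma B.3 to $Y_i:=\mathsf C_i\mathbf 1[\|\mathsf C_i\|\le\Lambda]$. By Cauchy–Schwarz, all unit $x,y,z$ then satisfy

$$|\mathsf C(x,y,z)|=O(\Lambda\log^{3/2}n)\le\Lambda_3.$$

**Proof of (P3).** One of $p,q$ involves a single view, say $p$. Condition on (5) for that view. Fix $w$ and put $h:=w^2$. Then $q$ is a convex combination of vectors with at most $h$ nonzero entries, each equal to $\pm1/h$. It suffices to treat these vectors, and there are at most $(2n^2+1)^h$ of them.

Fix such a $q$. At most $r^{2r}h^r$ sequences of length $2r$ from its support have no singleton. So (5) gives

$$\mathbb E_{a_i}\langle\mathsf C_i,q\rangle^{2r}\le r^{2r}h^{-r}+n^{-4r}=O(w^{-2r}).$$

Hence $|\langle\mathsf C_i,q\rangle|>n^\gamma/w$ with probability at most $n^{-11}$. This happens for $h$ or more indices $i$ with probability at most $n^{-10h}$.

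A union bound over $q$, $w$ and the three views has total failure probability $O(n^{-6})$. Outside this event,

$$|\langle\mathsf C,pq\rangle|\le n^\gamma/w+hw^{-3}\le2n^\gamma/w.\qquad∎$$

### C.3 Proof of Lemma 4.4

**Step 1: Fix the tokens.** Call an index tuple *active* if $i_2\le n/2$.

Each $P_s$ is a sum of two i.i.d. symmetric halves, and each half takes at most $\ell M^m+1$ values. Therefore $\Pr[P_s=0]\ge1/(\ell M^m+1)\ge M^{-m-1}$.

It follows that the average of $\mathsf K^2$ over active tuples lies in $[0,1]$ and has mean at least $M^{-(m+1)t}$. So it is at least $\frac12M^{-(m+1)t}$ with probability at least $\frac12M^{-(m+1)t}>1/n$.

By Lemma C.2 and Markov's inequality, with probability at least $1-1/n$ the minor $\theta$ whose $\mathsf C_\theta$ is not pseudorandom have measure at most $1/n$. Fix tokens for which both events hold.

Let $\Psi_0$ be the integral in (2), restricted to those $\theta$ for which $\mathsf C_\theta$ is pseudorandom. Then $\Psi_0$ is pseudorandom, and Lemma C.1 gives $\|\mathsf K-\Psi_0\|_\infty\le2M^{-(m-1/2)t}$. On the active tuples we therefore have

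$$\|\mathsf K\|_F^2\ge\tfrac14n^{m-(m+1)\gamma},\qquad\|\mathsf K-\Psi_0\|_F\le3n^{-\gamma/4}\|\mathsf K\|_F.\tag{6}$$

**Step 2: Compute $\mathsf F$.** Give the active tuples the logits $-\lambda\sum_sP_s^2$, and give the other tuples logit zero. Step 3 realizes these logits.

Let the first column of $V_2$ be $\mathbf 1[i_2>n/2]$, and let the first column of every other value matrix be all ones. Set the remaining value columns and $E$ to zero.

Then $D_i\in[n^{m-1}/2,n^{m-1}]$, and $o_i:=O_{i,1}=n^{m-1}/(2D_i)$ lies in $[1/2,1]$. Moreover,

$$\mathsf F_{i,J}=\mathsf S_{i,J}\,o_i\,(\mathbf 1[i_2>n/2]-o_i),$$

so $|\mathsf F|\le\mathsf S\le2n^{1-m}$.

On active tuples define $\mathsf G:=-o_i^3\mathsf K$ and $\Psi:=-o_i^3\Psi_0$, and set both to zero elsewhere. Then $\Psi$ is pseudorandom, and the active part of $\mathsf F$ equals $2n^{1-m}\mathsf G$. With $\eta:=24n^{-\gamma/4}$, (6) gives

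$$\|\mathsf G\|_F^2\ge n^{m-(m+1)\gamma}/256,\qquad\|\Psi-\mathsf G\|_F\le\eta\|\mathsf G\|_F.\tag{7}$$

Each row of $\mathsf F$ sums to zero and is constant on its inactive half. By Cauchy–Schwarz, that half has no larger norm than the active half. So a close $T$ satisfies $\|T-\mathsf F\|_F\le2n^{1-m}\|\mathsf G\|_F/\sqrt2$. Hence

$$\langle\Psi,T\rangle\ge2n^{1-m}\Big(1-\eta-\frac{1+\eta}{\sqrt2}\Big)\|\mathsf G\|_F^2\ge\tfrac12n^{1-m}\|\mathsf G\|_F^2.\tag{8}$$

By (7), this is at least $n^{1-2m\gamma}$.

**Step 3: Realize the logits.** Choose

$$t:=\min\Big\{\Big\lfloor\frac{d-m}{\ell^2}\Big\rfloor,\Big\lfloor\frac{\gamma\ln n}{\ln M_0}\Big\rfloor\Big\},\qquad M:=\lfloor n^{\gamma/t}\rfloor,\qquad\zeta:=\lceil(4t\ell^2)^{1/m}\rceil.$$

Map a token $a$ to the row with entries $\zeta a_{s,l}a_{s,l'}$, for $s\in[t]$ and $l,l'\in[\ell]$. Repeat each entry $\varrho:=\lfloor(d-m)/(t\ell^2)\rfloor$ times and pad with zeros. Negate the rows of the first view. In the second view, replace the rows with $i_2>n/2$ by zero.

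With identity weights, this gives the required logits with $\lambda=\varrho\zeta^m/d$. Since $\varrho\ge d/(4t\ell^2)$, we have $\lambda\ge1$, and (1) holds.

The last $m$ columns are still zero. Put $x_\mu$ in column $d-m+\mu$ of $A_\mu$. No logit changes, because that column is zero in the other views.

It remains to check $\zeta M^2\le B$. For this it suffices that $B^m\ge2^{m+2}t\ell^2M^{2m}$. There are two cases.

- If the first term defines $t$, then $t\ell^2\le d\le4t\ell^2$. The assumption on $\Phi$ gives
$$B^m\ge d(n^{C/d}-1)\ge t\ell^2\big(M^{C/(4\ell^2\gamma)}-1\big).$$
- Otherwise $M\le M_0^2$ and $t\le\ln n$, while $B^m\ge\Phi\ge C\ln n$.

In both cases a large constant $C$ suffices. The entries are integers of magnitude at most $\zeta M^2\le n$. ∎

## D Proofs of the Lower Bounds

For Theorem 4.1 we use the instance of Lemma 4.4. It satisfies

$$\|\mathsf F\|_F^2\le\|\mathsf S\|_\infty\|\mathsf S\|_1\le2n^{2-m}.$$

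### D.1 Multiplications: proof of Theorem 4.1, Part 1

Distinct multilinear monomials in the $\varepsilon_e$ are orthogonal. So an accurate circuit satisfies

$$\|T-\mathsf F\|_F^2+\sum_eu_e^2\|T_e\|_F^2\le\tfrac14\|\mathsf F\|_F^2\le n^{2-m}.\tag{9}$$

In particular, $T$ is close.

Call a gate *large* if its type has more than $m/2$ elements. Call a product gate *central* if it is large but neither operand is.

Suppose we multiply every central gate by $\xi$. By induction, every large gate is multiplied by $\xi$, since a large product that is not central has exactly one large operand. Differentiating at $\xi=1$ gives

$$T=\sum_{e\text{ central}}T_e.$$

Each term has the form $T_e=g_1g_2\bar g$, and all three types have size at most $m/2$. Therefore

$$n^{1-2m\gamma}\le\langle\Psi,T\rangle\le\Lambda_m\sum_{e\text{ central}}\|T_e\|_F\le\Lambda_m\,n^{1-m/2}\Big(\sum_{e\text{ central}}u_e^{-2}\Big)^{1/2},$$

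where the first step is Lemma 4.4, the second is (P2), and the third follows from Cauchy–Schwarz and (9).

The budget is thus at least $n^{m-4m\gamma}/\Lambda_m^2$. This equals $n^{2-14\gamma}$ for $m=3$, and $n^{m/2-(4m+2)\gamma}$ for $m>3$.

Now allow each leaf to be an arbitrary function of one view. The decomposition of $T$ still holds, and so does (9) with $L^2$ norms over sign vectors. Project each function of type $I$ orthogonally onto the forms of type $I$. This projection commutes with sums and with products of disjoint types. It fixes $\mathsf F$ and increases no norm. So the same chain of inequalities applies to the projections. ∎

### D.2 Factorizations: proof of Theorem 4.1, Part 2

Let $r_i$ be the number of vectors $p_\rho$ whose $i$-th entry is nonzero. The slice $T_i$ has rank at most $r_i$, and (P2) gives $\|\Psi_i\|\le\Lambda_3$. Hence

$$n^{1-6\gamma}\le\sum_i\langle\Psi_i,T_i\rangle\le\Lambda_3\sum_i\sqrt{r_i}\,\|T_i\|_F\le\Lambda_3\|T\|_F\Big(\sum_ir_i\Big)^{1/2}.$$

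Closeness gives $\|T\|_F^2\le\frac94\|\mathsf F\|_F^2\le5/n$. Therefore $\sum_ir_i\ge n^{2-14\gamma}/5\ge n^{2-\delta}$. ∎

### D.3 Circuit size: proof of Theorem 4.1, Part 3

The claim is trivial if $\kappa>n^{0.3}$. Otherwise put

$$w:=\lceil20\kappa n^{7\gamma}\rceil\le n,\qquad h:=w^3,\qquad\Sigma:=\sum_e|T_e|.$$

We have $|T|\le\Sigma\le\kappa\mathsf S$, where the first inequality comes from the sites of the output gate.

For a form $f$, let $f^\sharp$ keep the coefficients of magnitude at least $\|f\|_1/h$, and let $f^\flat:=f-f^\sharp$. Then $f^\sharp$ has at most $h$ nonzero coefficients. Variables and scalars satisfy $f^\flat=0$.

Suppose the types of $f_1,f_2,f_3$ partition $[3]$. Applying (P3) to the normalized forms $f_1^\flat$ and $f_2^\flat f_3$ gives

$$|\langle\Psi,f_1^\flat f_2^\flat f_3\rangle|\le\frac{2n^\gamma}{w}\|f_1f_2f_3\|_1.\tag{10}$$

**Step 1: Decomposition.** For a sum gate and a product gate, respectively, define

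$$\begin{aligned}\Delta_g&:=\alpha g_1^\sharp+\beta g_2^\sharp-g^\sharp=g^\flat-\alpha g_1^\flat-\beta g_2^\flat,\\ \Delta_g&:=g_1^\sharp g_2^\sharp-g^\sharp=g^\flat-g_1^\flat g_2-g_1g_2^\flat+g_1^\flat g_2^\flat.\end{aligned}$$

So the map $g\mapsto g^\flat$ vanishes at the leaves and obeys the sum and product rules of differentiation, up to a source term. That term is $\Delta_g$ at a sum gate and $\Delta_g-g_1^\flat g_2^\flat$ at a product gate.

By the chain rule, $T^\flat$ is the sum of the source terms times their adjoints. Thus $T=T_0+T_1$, where

$$T_0:=T^\sharp+\sum_g\bar g^\sharp\Delta_g,\qquad T_1:=\sum_g\bar g^\flat\Delta_g-\sum_{g\text{ product}}\bar g\,g_1^\flat g_2^\flat.$$

**Step 2: The sparse part.** Use the first expression for $\Delta_g$. It has at most $3h^2$ nonzero coefficients, so $T_0$ has at most $4|\Gamma|h^3$.

Also, $|\bar g^\sharp\Delta_g|$ is at most twice the sum of $|T_e|$ over the sites of $g$. Hence $|T_0|\le3\Sigma\le6\kappa/n^2$. By (P1),

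$$|\langle\Psi,T_0\rangle|\le24\kappa|\Gamma|w^9/n^2.$$

**Step 3: The remaining part.** Use the second expression for $\Delta_g$.

- A product gate contributes five terms of the form in (10). Each has $\|f_1f_2f_3\|_1=\|T_e\|_1$.
- A sum gate contributes three such terms. Their norms total at most twice the sum of $\|T_e\|_1$ over its sites.

Therefore $|\langle\Psi,T_1\rangle|\le10n^\gamma\|\Sigma\|_1/w$.

**Step 4: Conclusion.** We have shown that

$$\langle\Psi,T\rangle\le24\kappa|\Gamma|w^9/n^2+10n^\gamma\|\Sigma\|_1/w.\tag{11}$$

The left side is at least $n^{1-6\gamma}$. Since $\|\Sigma\|_1\le\kappa n$, the last term is at most $\frac12n^{1-6\gamma}$. So $|\Gamma|=\Omega(n^{3-69\gamma}/\kappa^{10})$, and $69\gamma<\delta$. ∎

### D.4 Outliers: proof of Theorem 4.2

Carry out Steps 1 and 2 of Appendix C.3 with $t=1$, $M=\lfloor n^\gamma\rfloor$ and $\lambda=1$.

Let $\zeta\in[M^2,2M^2)$ be a power of two. Give a key token $a$ the entries $a_la_{l'}/\zeta$, and give a query token the entries $-d\zeta^2a_la_{l'}$. Treat the inactive keys and the three free columns as before. This realizes the logits when $d\ge\ell^2+3$. Only the $\ell^2$ entries of each query can leave $[-1,1]$, and they have magnitude at most $4dM^6\le dn^\delta$.

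Let $R$ be the set of $n_0$ rows with the largest values of

$$\|\mathsf G_i\|_F^2-\eta^{-1}\|\Psi_i-\mathsf G_i\|_F^2.$$

By (7), these values sum over all rows to at least $(1-\eta)\|\mathsf G\|_F^2$. So the restrictions to $R$ satisfy

$$\|\mathsf G_R\|_F^2\ge\frac{n_0}{2n}\|\mathsf G\|_F^2,\qquad\|\Psi_R-\mathsf G_R\|_F\le\sqrt\eta\,\|\mathsf G_R\|_F.$$

For $i\notin R$, replace the query token by zero and set $E_{i,1}=1/2$. This target equals the output of that row, so $\mathsf F$ vanishes outside $R$. The calculation in (8), with $\sqrt\eta$ in place of $\eta$, now gives $\langle\Psi_R,T\rangle\ge n_0n^{-6\gamma}$ for every close $T$.

Finally, substitute zero for the variables $(x_1)_i$ with $i\notin R$. This preserves $\langle\Psi_R,T\rangle$ and gives $\|\Sigma\|_1\le\kappa n_0$. The proof of (11) still applies with $\Psi_R$, because zero leaves also satisfy $f^\flat=0$. The same choice of $w$ yields $|\Gamma|=\Omega(n_0n^{2-69\gamma}/\kappa^{10})$. ∎

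## E Proofs of the Upper Bounds

### E.1 Proof of Theorem 3.1

**Step 1: A nonnegative expansion.** Put $L:=B^m$ and $d':=2^{m-1}d$. For $\alpha_1,\dots,\alpha_m\in[-1,1]$,

$$1+\prod_\mu\alpha_\mu=2^{1-m}\sum_{\sigma\in\{\pm1\}^m,\ \prod_\mu\sigma_\mu=1}\ \prod_\mu(1+\sigma_\mu\alpha_\mu).$$

So adding $L$ to every logit gives a sum of $d'$ nonnegative rank-one tensors, with entries in $[0,2L]$.

Truncate the exponential series at the least degree $k$ with $(2eL/k)^k\le n^{-c}$, and keep the exact normalizers. By the Poisson tail bound, the result $\mathsf S'$ satisfies $(1-n^{-c})\mathsf S\le\mathsf S'\le\mathsf S$. It is a sum of $N:=\binom{d'+k}{k}$ nonnegative rank-one tensors.

**Step 2: The number of terms.** We claim that $N=n^{o(1)}$. By passing to subsequences, it suffices to treat two cases.

- If $d=\Theta(\log n)$, then $L=o(\log n)$ and $k=o(\log n)$. Hence $\ln N\le k\ln(e+ed'/k)=o(\log n)$.
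- If $d=o(\log n)$, use $k=O(L+\log n)$. Then
$$\ln N\le d'\ln(e+ek/d')=O\big(d+\Phi+d\ln(1+\tfrac{\ln n}{d})\big)=o(\log n).$$

Define $T$ by replacing the leading factor $\mathsf S$ in the formula for $\mathsf F$ by $\mathsf S'$. Then $|T-\mathsf F|\le n^{-c}|\mathsf F|$. Moreover, $T$ is a sum of $2dN$ rank-one tensors whose absolute values sum to at most $4dB^{2m-2}\mathsf S$. Here $B=n^{o(1)}$, because $\ln(1+L)\le\Phi$.

**Step 3: The two circuits.** First, evaluate this sum with balanced addition trees. Each monomial of each rank-one term passes through $O(\log n)$ sites, so $\kappa=n^{o(1)}$.

Second, choose in each view an orthonormal basis for the span of the factors. In these bases, $T$ is a sum of at most $(2dN)^m$ mutually orthogonal rank-one terms. Evaluate each term with its own $m-1$ products of precision $u$. The rounding variance is $((1+u^2)^{m-1}-1)\|T\|_F^2$, so a small constant $u$ makes the circuit accurate.

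Both circuits have size $n^{1+o(1)}$. ∎

### E.2 Proof of Fact 3.2

Compute all monomials $x^\alpha$ in the first $\lfloor m/2\rfloor$ views and all monomials $x^\beta$ in the remaining views. Then evaluate

$$\sum_\alpha x^\alpha\Big(\sum_\beta\mathsf F_{\alpha\beta}x^\beta\Big)$$

with balanced addition trees. This uses $O(n^{\lceil m/2\rceil})$ products and $O(n^m)$ gates.

Each monomial of $\mathsf F$ passes through $O(\log n)$ sites, of which exactly $m-1$ are products. The first count gives the bound on $\sum_e|T_e|$. The second gives mean squared error $((1+u^2)^{m-1}-1)\|\mathsf F\|_F^2$, which is at most $\frac14\|\mathsf F\|_F^2$ for a small constant $u$. ∎
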